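# CCD: Reproducing Dense On-Policy Distillation with Θ(1/ε) Tokens and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse on-policy distillation is usually justified one update at a time: a few token corrections approximate the dense mean if their Gram spectrum decays. We determine how much supervision an entire training run needs. Carried Correction Distillation (CCD) trains a student on uniformly random tokens from its own responses, with signed weights that repay previously omitted corrections. For any smooth nonlinear student and a fixed training horizon, $M$ supervised tokens in total reproduce the dense student's response distribution to Hellinger error $O(1/M)$. The result needs no spectral assumption and is independent of the parameter count and batch size. With sampled-token updates, the student receives fewer than $2.1$ bits per supervised token on average. We prove that the rate is optimal in both tokens and bits, whereas a method that scores only the tokens it supervises can be forced to have error $\Omega(M^{-1/2})$. We also determine the exact optimal token allocation for reproducing a randomly initialized dense run in distribution.

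## 1 Introduction

On-policy distillation (OPD) gives a student feedback at every token it generates (Agarwal et al., 2024). A common explanation of its efficiency is informational: a response of length $T$ supplies order $T$ bits, while a scalar reward supplies order one (Lu & Thinking Machines Lab, 2025). Yet Liu et al. (2026) report that supervising one or two well-chosen tokens can match dense training.

CoRD (Anonymous, 2027) treats sparse supervision as a reconstruction problem. It scores all tokens, selects a few, and fits signed weights to the dense mean. Its guarantees concern one response and an output-head proxy, and they are useful when a kernel spectrum decays. Its authors show that accurate projections within each response can still reverse a batch update. They close by asking how to share one budget across responses and over training.

We answer that question for the trainable parameters and the behavior of the trained student. A correction omitted now can be repaid later through the weight of an unrelated token. Repayment keeps the error small in each fixed direction, and this suffices to preserve behavior even when the parameter error is much larger.

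We establish three results:

- **A whole run can be reproduced at rate $1/M$.** This holds for nonlinear students, on-policy sampling and arbitrary bounded feedback, using at most one token per dense update (Theorem 1).
- **The rate is optimal in tokens and in bits.** Error $\varepsilon$ requires $\Omega(1/\varepsilon)$ of each. It also requires scoring $\Omega(1/\varepsilon^2)$ tokens, so scoring and supervision are quadratically separated (Theorem 3).
- **Exact reproduction has an exact allocation rule.** The least possible probability of supervising a token is the total variation by which its step moves the law of the dense run (Theorem 4).

As in CoRD, the budget counts supervised positions. CCD computes its weights from a concurrent dense run, so it saves supervision and communication but does not save total computation.

## 2 Related Work

**Reconstructing one mean.** Random sampling approximates a mean at rate $m^{-1/2}$ with $m$ terms (Pisier, 1981). Carathéodory reduction is exact but uses about as many terms as parameters (Cosentino et al., 2020). Wang & Li (2026) give the sharp covariance bound for unbiased sparse weights that preserve prescribed statistics. Sub-Gaussian thinning achieves error $O(1/m)$ in each direction, with norm bounds governed by approximate rank (Carrell et al., 2025). Applied independently to $K$ updates with $m=M/K$, that guarantee accumulates to order $\sqrt K/M$ over a unit horizon. CCD removes the factor $\sqrt K$ at one token per update and extends to $M<K$.

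**Feedback and balancing.** Carrying an error forward is the idea behind herding (Welling, 2009) and error feedback (Seide et al., 2014). Our linear recursion is closest to the self-balancing walk of Alweiss et al. (2021), which balances a sequence of vectors fixed in advance. GraB applies balancing to reorder all training examples (Lu et al., 2022). For linear predictors, Cotter et al. (2013) imitate a dense solution with sparse updates, and Rudi et al. (2015) show that roughly $\sqrt N$ kernel centers retain the accuracy of $N$ samples. The new step here is to propagate a directional bound through nonlinear on-policy training, where the error changes both the gradients and the tokens.

**Couplings and communication.** We use maximal coupling as in speculative decoding (Leviathan et al., 2023), subtractive dithering (Schuchman, 1964), and replay from a seed and scalars (Malladi et al., 2023). The coupling in Theorem 4 is the classical filling scheme (Rost, 1971), used in the spirit of lazy online learning (Kalai & Vempala, 2005). Our contribution there is its application to token supervision and the bound on its total cost.

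## 3 Preliminary Study

Why might a flat correction spectrum be harmless? Consider a run of horizon one, reproduced in $M$ steps. Suppose its parameter error $e$ satisfies

$$\mathbb E\langle u,e\rangle^2\lesssim M^{-2}\ \text{ for every unit }u,\qquad \mathbb E\|e\|^2\lesssim M^{-1}. \tag{1}$$

**First-order effects involve a trace.** Squared Hellinger distance is locally $e^\top\mathcal Ie/4$, where $\mathcal I$ is the Fisher information. The first condition gives $\mathbb E\,e^\top\mathcal Ie\lesssim M^{-2}\operatorname{tr}\mathcal I$. Bounded scores give a bounded trace in any dimension.

**Second-order effects have the same size.** The Taylor remainder is $O(\|e\|^2)$, which has expectation $O(1/M)$.

A parameter error of order $M^{-1/2}$ can therefore produce a behavioral error of order $1/M$. We next construct weights for which the error satisfies (1), apart from a remainder of expected norm $O(1/M)$.

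## 4 Method

### 4.1 Dense runs and behavioral error

The prompt set and vocabulary are finite, and responses have length $T$. The student has parameters $\theta\in\mathbb R^D$ and next-token probabilities $q_\theta$. A *token* $z=(x,y,t)$ specifies a prompt, a response and a position. Let $\nu_\theta$ be its law when the student generates $y$ and $t$ is uniform. Define

$$\psi(\theta)=\big(\sqrt{\nu_\theta(z)}\big)_z,\qquad H(\theta,\theta')=\|\psi(\theta)-\psi(\theta')\|.$$

Thus $H$ is the Hellinger distance between the laws of complete prompt–response pairs. It dominates their total variation distance.

Each token has a direction $a_z(\theta)\in\mathbb R^D$. A *dense run* starts at $\vartheta_0=\theta_0$, samples $B$ independent responses per update from its current policy, and sets

$$\vartheta_{k+1}=\vartheta_k-\frac{\eta}{BT}\sum_{z\in\text{batch }k}s_k(z)\,a_z(\vartheta_k),\qquad |s_k(z)|\le1,\quad 0\le k<K. \tag{2}$$

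The feedback $s_k$ may depend arbitrarily on the batch and the dense run's history. We also allow $B=\infty$, meaning that the average is taken under $\nu_{\vartheta_k}$. The horizon is $\tau=K\eta$.

Up to scaling, (2) includes both common forms of OPD:

- **Full-vocabulary OPD:** $a_z$ is the gradient of the token's reverse KL, and $s_k=1$.
- **Sampled-token OPD:** $a_z=\nabla\log q_\theta(y_t\mid x,y_{<t})$, and $s_k$ is the bounded or clipped student–teacher log ratio. The student can compute $a_z$ without the teacher.

For a $C^2$ map $\Phi$ into a Euclidean space, write

$$|\Phi|_*=\sup_\theta\max\{\|\mathrm D\Phi(\theta)\|_F,\ \|\mathrm D^2\Phi(\theta)\|\}.$$

Unmarked norms of derivatives are operator norms.

**Assumption A.** The maps $a_z$ are $C^2$, with $\|a_z\|,\|\mathrm Da_z\|,\|\mathrm D^2a_z\|\le1$ everywhere, and $|\psi|_*\le1$.

Other finite bounds reduce to these by rescaling $a$, $s$ and $\theta$, which rescales $\tau$. The condition on $\psi$ imposes no low-rank structure. Indeed, suppose $\|\nabla\log q\|\le L$ and $\|\nabla^2\log q\|\le L^2$. Token scores are martingale differences, so $\|\mathrm D\psi\|_F\le L\sqrt T/2$ and $\|\mathrm D^2\psi\|=O(L^2T)$. Response length enters our bound only through this normalization.

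### 4.2 Carrying the omitted corrections

Assume $\tau\ge1$, and let the budget $M\ge\tau$ divide $K$. For $M\le K$, padding with zero-feedback updates achieves divisibility while at most doubling $\tau$. Put

$$h=\tau/M,\qquad \gamma=10^{-4}/\tau.$$

Split the dense updates into $M$ equal consecutive blocks, and let $\bar\theta_j=\vartheta_{jK/M}$. A trainer runs (2) and keeps a carry vector, initially $e_0=0$. The sparse student starts at $\theta_0$.

**Algorithm 1: block $j$ of CCD.**

1. Choose a uniform update in the block. Let $\tilde\theta_j$ be the dense parameters when that update begins.
2. The student draws $z_j\sim\nu_{\theta_j}$. The trainer draws $\bar z_j\sim\nu_{\tilde\theta_j}$, maximally coupled to $z_j$.
3. Place the response of $\bar z_j$ in a uniform slot of that update's batch, and sample the other responses as usual. Let $\bar s_j$ be the feedback on $\bar z_j$, and set $a_j=a_{\bar z_j}(\tilde\theta_j)$.
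4. With a fresh $U_j\sim\mathrm{Unif}[-\frac12,\frac12]$, compute
$$x_j=\bar s_j+\frac\gamma h\langle a_j,e_j\rangle,\qquad n_j=\operatorname{round}(x_j+U_j),\qquad w_j=h(n_j-U_j).$$
5. Update the student and, when the block ends, the carry:
$$\theta_{j+1}=\theta_j-w_j\,a_{z_j}(\theta_j),\qquad e_{j+1}=e_j+(\bar\theta_j-\bar\theta_{j+1})-w_ja_j.$$

With full-vocabulary directions, the student takes one gradient step on one signed token loss. With sampled-token directions, the two parties can share the seed for $z_j$ and $U_j$. The trainer then simulates the student and transmits only the integers $n_j$.

### 4.3 Fidelity over a whole run

Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1 (Reproduction at rate $1/M$).** *Under Assumption A, CCD leaves the law of the dense run unchanged. For every $j\le M$ and every $C^2$ map $\Phi$,*

$$\mathbb E\|\Phi(\theta_j)-\Phi(\bar\theta_j)\|\le\frac{e^{C\tau}}M\,|\Phi|_*.$$

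*In particular, $\mathbb E\,H(\theta_j,\bar\theta_j)\le e^{C\tau}/M$. Each $n_j$ can be sent with a fixed prefix code of expected length below $2.1$ bits.*

*Proof sketch.* Conditional on the dense run, the carry obeys a linear recursion with independent random contractions. Read backward in time, the noise entering any direction is bounded by the contraction in that direction. This gives (1) for the carry. Expanding the linearized student error produces Jacobian products that are independent of the carry they multiply, so (1) persists. Taylor remainders and failures of the token coupling contribute $O(1/M)$ in norm. Appendices A.1–A.4 give the proof. □

The factor $e^{C\tau}$ is a worst-case bound. Restarts replace it by the sensitivity of dense training itself.

**Corollary 2 (Long runs).** *Let $B=\infty$ and $s_k(z)=s(z,\vartheta_k)$. Suppose $\tau$ and $1/\eta$ are integers and $m$ divides $1/\eta$. Let $G$ be the dense training map over one unit of time. Run CCD with $m$ tokens per unit of time, restarting the dense run from the student and resetting the carry after each unit. The final student $\theta$ satisfies*

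$$\mathbb E\,H(\theta,G^\tau(\theta_0))\le\frac Cm\sum_{i=0}^{\tau-1}|\psi\circ G^i|_*.$$

*If every term in the sum is at most $S$, the error is at most $CS\tau^2/M$ for the total budget $M=m\tau$.*

## 5 Optimality and Exact Allocation

We ask whether another method can use fewer resources (**RQ1**), and where supervision must go if the dense law is to be preserved exactly (**RQ2**).

### 5.1 RQ1: Tokens, bits and teacher scores

**Theorem 3 (Lower bounds).** *For each statement below, there is a family of reverse-KL distillation problems satisfying Assumption A, with $\tau=T=1$, on which every method has at least the stated worst-case expected Hellinger error from the final dense student.*

1. *If the method moves only along directions of at most $M$ tokens, its error is at least $c/M$, provided $KB\ge320M$. It may know the whole dense run and use arbitrary signed weights.*
2. *If the student learns about the teacher only through a prefix-free message of expected length at most $M$ bits, its error is at least $c/M$, provided $KB\ge320M$. Shared randomness is allowed.*
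3. *If the method depends on the teacher only through at most $Q$ token queries, its error is at least $c/\sqrt Q$, for every $K$ and all sufficiently large $B$.*

The proof is in Appendix A.5. Part 3 applies to uniform token subsampling with $Q=M$.

**Takeaway (RQ1).** Scoring tokens that are never supervised improves the achievable error from order $M^{-1/2}$ to order $1/M$. No selection rule improves on uniformly random tokens with carried weights in this worst-case rate.

### 5.2 RQ2: Allocation with no distributional error

Consider dense training that processes tokens sequentially. It starts from $\mathcal N(\theta_0,\sigma^2I)$ and draws $N/T$ responses, each from the current policy. For each token of a response in turn, it applies

$$F_z(\theta)=\theta-\frac\tau N\,g_z(\theta),$$

where $g_z$ is the token's loss gradient. Its *state* consists of the parameters and all responses drawn so far. Let $P_j$ and $Q_j$ be the laws of the state immediately before and after token step $j$.

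**Theorem 4 (Exact allocation).** *There is an online, on-policy rule that either skips each token or applies its step a positive number of times, and whose state has law exactly $Q_j$ after every step $j$. It supervises token $j$ with probability $\mathrm{TV}(P_j,Q_j)$. No rule matching these laws can use a smaller probability at any $j$.*

*Suppose also that $1\le\tau\le N/2$, that $g_z$ and $\log q$ are $C^2$, and that*

$$\|g_z\|,\ \|\mathrm Dg_z\|,\ \|\mathrm D^2g_z\|,\ \|\nabla\log q\|,\ \|\nabla^2\log q\|\le1.$$

*Let $\Gamma$ bound $\|\mathrm Dg_z\|_F$ and $\|\mathrm D^2g_z[u,\cdot]\|_F$ for unit $u$; one may always take $\Gamma=\sqrt D$. Then the expected number of supervised tokens is*

$$\sum_{j=1}^N\mathrm{TV}(P_j,Q_j)\le e^{C\tau}\sqrt{N+\sigma^{-2}+\Gamma^2}.$$

*For $\sigma=N^{-1/2}$ and $\tau=\Gamma=1$, the order $\sqrt N$ is optimal even if only the final parameter law must match.*

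Appendix A.6 gives the proof. The rule uses density ratios of the dense law, and repeated steps on one token count as one supervised position. It characterizes the required supervision and is not proposed as a fast implementation.

**Takeaway (RQ2).** A token's optimal share of the budget is the distance by which it moves the distribution of training states.

## 6 Conclusion

At a fixed horizon and for $\varepsilon\gtrsim1/K$, reproducing dense on-policy training to error $\varepsilon$ takes $\Theta(1/\varepsilon)$ supervised tokens in the worst case. For sampled-token updates, it also takes $\Theta(1/\varepsilon)$ bits. Spectral redundancy within a response is unnecessary, because omitted corrections can be carried across responses.

The results concern smooth students and plain gradient steps. We have not optimized constants or run experiments, and the extension to AdamW remains open.

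## A Proofs

### A.1 Setup and conventions

For a random scalar or vector, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Factors polynomial in $\tau$ are absorbed into $e^{C\tau}$. Put

$$\mu_j=(\bar\theta_j-\bar\theta_{j+1})/h,\qquad \xi_j=n_j-U_j-x_j,\qquad \beta_j=\bar s_j+\xi_j.$$

Given everything revealed before $U_j$, the rounding error $\xi_j$ is uniform on $[-\frac12,\frac12]$.

Let $I_j$ record the update, slot and position of $\bar z_j$. Given the past, the selected batch has its usual law, and the slot and position are uniform and independent of that batch. Consequently, the dense run has its usual law. Conditional on the *entire* dense run, all the variables $I_j,\xi_j$ are independent, and $I_j$ is uniform over the tokens of block $j$. For $B=\infty$, let $I_j$ record the update and $\bar z_j$; the same independence holds.

In Appendices A.2 and A.3 we condition on the dense run. The bounds are uniform, so they also hold unconditionally. Under this conditioning, $\mu_j$ is fixed and

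$$e_{j+1}=(I-\gamma a_ja_j^\top)e_j+h(\mu_j-\beta_ja_j),\qquad \mathbb E[\beta_ja_j]=\mu_j,\qquad |\beta_j|\le\tfrac32. \tag{3}$$

The carry $e_j$ depends only on the draws $(I_i,\xi_i)$ with $i<j$. Since $\|\mu_j\|\le1$, we also have $\|e_j\|\le5\tau/2$.

We will twice use

$$\sum_{n\ge0}\frac{(x+n/10)^n}{n!}\le e^{2x}\sum_{n\ge0}\Big(\frac{e^{1/5}}2\Big)^n\le3e^{2x}\qquad(x\ge0), \tag{4}$$

which follows from $y^n/n!\le2^{-n}e^{2y}$.

### A.2 Directional bounds on the carry

**Lemma 5.** *For every fixed $u$ with $\|u\|\le1$ and every $p\ge1$,*

$$\|\langle u,e_j\rangle\|_{L^p}\le3h\max\{p,\sqrt{p/\gamma}\}. \tag{5}$$

*For every fixed matrix $R$ with $\|R\|_F\le1$,*

$$\|Re_j\|_{L^{16}}\le Ch/\sqrt\gamma,\qquad \|e_j\|_{L^{16}}^2\le C\tau h/\gamma. \tag{6}$$

*Proof.* Define vectors backward in time by $u_j=u$ and $u_i=(I-\gamma a_ia_i^\top)u_{i+1}$. Let $y_i=\langle a_i,u_{i+1}\rangle$. Then

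$$\|u_i\|^2\le\|u_{i+1}\|^2-\gamma y_i^2,$$

so $|y_i|\le1$ and $\sum_{i<j}y_i^2\le1/\gamma$. Unrolling (3) gives

$$\langle u,e_j\rangle/h=\sum_{i<j}\big(\langle\mu_i,u_{i+1}\rangle-\beta_iy_i\big).$$

For $|\lambda|\le1/3$, set $t_i=\lambda\beta_iy_i$ and $b_i=\lambda\langle\mu_i,u_{i+1}\rangle$. The vector $u_{i+1}$ depends only on draws after $i$. Given those draws, $t_i$ has mean $b_i$. Since $|t_i|\le1/2$, we have $e^{-t_i-t_i^2}\le1-t_i$, and hence

$$\mathbb E\big[e^{b_i-t_i-t_i^2}\mid\text{draws after }i\big]\le e^{b_i}(1-b_i)\le1.$$

Integrate the product of these factors in the order $i=0,1,\dots,j-1$. As $\sum_it_i^2\le9\lambda^2/(4\gamma)$, we obtain

$$\mathbb E\,e^{\lambda\langle u,e_j\rangle/h}\le e^{9\lambda^2/(4\gamma)}.$$

Now apply $|X|^p\le(p/(e\lambda))^p(e^{\lambda X}+e^{-\lambda X})$ with $\lambda=\frac13\min\{1,\sqrt{\gamma p}\}$. Since $2e^{-3/4}<1$, this proves (5).

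Inequality (5) also applies to random $u$ independent of $e_j$. For such $u$, it gives

$$\big\|\,2h+\gamma|\langle u,e_j\rangle|\,\big\|_{L^p}\le5h(1+\gamma p),\qquad\text{and in particular}\qquad \|w_j\|_{L^p}\le5h(1+\gamma p). \tag{7}$$

For the first bound in (6), expand $\|Re_j\|^2$ over the rows of $R$ and use Minkowski's inequality in $L^8$. For the second, use

$$\|e_{i+1}\|^2-\|e_i\|^2=2h\langle\mu_i,e_i\rangle-2w_i\langle a_i,e_i\rangle+\|h\mu_i-w_ia_i\|^2.$$

By (5), (7) and Hölder's inequality, the right side has $L^8$ norm at most $Ch^2/\gamma$. Sum over at most $M=\tau/h$ steps. □

### A.3 Propagation through the linearized student

Let $A_i=\mathrm Da_{\bar z_i}(\bar\theta_i)$, and define the linearized error recursively by

$$v_j=e_j-\sum_{i<j}w_iA_iv_i. \tag{8}$$

**Lemma 6.** *For every matrix $R$ determined by the dense run with $\|R\|_F\le1$,*

$$\big\|\,\|Rv_j\|+\|v_j\|^2\,\big\|_{L^4}\le e^{C\tau}h.$$

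*Proof.* Iterating (8) gives the finite expansion

$$v_j=e_j+\sum_{n\ge1}(-1)^n\sum_{j>i_1>\dots>i_n}w_{i_1}\cdots w_{i_n}\;A_{i_1}\cdots A_{i_n}e_{i_n}.$$

The matrix $A=A_{i_1}\cdots A_{i_n}$ has operator norm at most one. It depends only on draws at times at least $i_n$, so it is independent of $e_{i_n}$. Because $\|RA\|_F\le1$, conditioning on $A$ in (6) yields

$$\|RAe_{i_n}\|_{L^{16}}\le Ch/\sqrt\gamma,\qquad \|Ae_{i_n}\|_{L^{16}}\le C\sqrt{\tau h/\gamma}.$$

The scalar weights need not be independent of these vectors or of each other. Hölder's inequality and (7) give

$$\|w_{i_1}\cdots w_{i_n}\|_{L^{16}}\le[5h(1+16\gamma n)]^n.$$

There are at most $M^n/n!$ index sequences of length $n$, and (4) gives

$$\sum_{n\ge0}\frac{(5\tau+80\gamma\tau n)^n}{n!}\le3e^{10\tau}.$$

Applying Hölder's inequality to each term and summing proves $\|Rv_j\|_{L^8}\le e^{C\tau}h$ and $\|v_j\|_{L^8}\le e^{C\tau}\sqrt h$. □

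### A.4 Proofs of Theorem 1 and Corollary 2

We now stop conditioning on the dense run. Let $\mathcal F_j$ contain the history just before $z_j$ is drawn, including $\tilde\theta_j$. Define

$$r_j=\theta_j-\bar\theta_j-v_j,\qquad \rho_j=\|r_j\|,\qquad \zeta_j=h+\|\mathrm D\psi(\bar\theta_j)v_j\|+\|v_j\|^2.$$

These variables are $\mathcal F_j$-measurable, and Lemma 6 gives $\|\zeta_j\|_{L^4}\le e^{C\tau}h$. Taylor's theorem and $\|\tilde\theta_j-\bar\theta_j\|\le h$ imply

$$H(\theta_j,\tilde\theta_j)\le\rho_j+\zeta_j. \tag{9}$$

**Weight bounds.** Put

$$W_j(z)=2h+\gamma|\langle a_z(\tilde\theta_j),e_j\rangle|,\qquad \omega_j=\Big(\sum_z\nu_{\tilde\theta_j}(z)W_j(z)^4\Big)^{1/4}.$$

Then $|w_j|\le W_j(\bar z_j)$, and $\omega_j$ is $\mathcal F_j$-measurable. Since $h\le1$ and $\|e_j\|\le5\tau/2$, we have $\omega_j\le3$. Conditional on the dense run, $\tilde\theta_j$ is independent of $e_j$. Jensen's inequality and (7) therefore give

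$$\|\omega_j\|_{L^p}\le5h(1+\gamma p)\qquad(p\ge4). \tag{10}$$

**The remainder recursion.** Subtracting the recursions for $\theta_j$, $\bar\theta_j$ and $v_j$ gives

$$r_{j+1}=r_j-w_j\big[a_{z_j}(\theta_j)-a_j-A_jv_j\big].$$

Let $\chi_j=\mathbf 1\{z_j\ne\bar z_j\}$. We bound the bracket in four steps:

- Replacing $z_j$ by $\bar z_j$ costs at most $2\chi_j$.
- Replacing $\theta_j$ by $\bar\theta_j+v_j$ costs at most $\rho_j$.
- Replacing $\tilde\theta_j$ by $\bar\theta_j$ in $a_j$ costs at most $h$.
- The remaining Taylor error is at most $\|v_j\|^2/2$.

Thus

$$\rho_{j+1}\le\rho_j+W_j(\bar z_j)\,(2\chi_j+\rho_j+\zeta_j). \tag{11}$$

**Coupling failures.** Write $\nu=\nu_{\theta_j}$ and $\tilde\nu=\nu_{\tilde\theta_j}$. Under maximal coupling,

$$\Pr(\bar z_j=z,\ \chi_j=1\mid\mathcal F_j)=(\tilde\nu(z)-\nu(z))_+\le2\sqrt{\tilde\nu(z)}\,\big|\sqrt{\tilde\nu(z)}-\sqrt{\nu(z)}\big|.$$

By Cauchy–Schwarz and (9), for $\ell=1,2$,

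$$\mathbb E[W_j(\bar z_j)^\ell\chi_j\mid\mathcal F_j]\le2\omega_j^\ell(\rho_j+\zeta_j).$$

Square (11) and take conditional expectations. Dropping the index $j$ on the right,

$$\begin{aligned}\mathbb E[\rho_{j+1}^2\mid\mathcal F_j]&\le\rho^2+10\omega\rho(\rho+\zeta)+16\omega^2(\rho+\zeta)+2\omega^2(\rho+\zeta)^2\\&\le(1+35\omega)\rho^2+35\omega(\zeta^2+\omega^2).\end{aligned} \tag{12}$$

The last line uses $\omega\le3$ and $2xy\le x^2+y^2$.

**Summing the remainder.** Let $\Pi_j=\exp(35\sum_{i<j}\omega_i)$. Since $\Pi_{j+1}$ is $\mathcal F_j$-measurable, (10) and (12) yield

$$\mathbb E\frac{\rho_{j+1}^2}{\Pi_{j+1}}\le\mathbb E\frac{\rho_j^2}{\Pi_j}+e^{C\tau}h^3.$$

As $\rho_0=0$ and $Mh=\tau$, it follows that $\mathbb E[\rho_j^2/\Pi_j]\le e^{C\tau}h^2$.

By convexity, then (10) with $p=4n$, and finally (4),

$$\mathbb E\,\Pi_M\le\max_i\mathbb E\,e^{35M\omega_i}\le\sum_{n\ge0}\frac{(175\tau+700\gamma\tau n)^n}{n!}\le3e^{350\tau}.$$

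Cauchy–Schwarz now gives $\mathbb E\rho_j\le e^{C\tau}h$. For $|\Phi|_*\le1$,

$$\|\Phi(\theta_j)-\Phi(\bar\theta_j)\|\le\|\mathrm D\Phi(\bar\theta_j)v_j\|+\tfrac12\|v_j\|^2+\rho_j.$$

Lemma 6 and $h=\tau/M$ prove the error bound.

**Message length.** Encode $0,1,-1$ by `00`, `01`, `10`. Encode any other $n$ by `11`, a sign bit, and $|n|-1$ unary bits. The length is at most $2+2(|n|-1)_+$.

The integer $n_j$ is an unbiased rounding of $x_j$ to an adjacent integer, and $(|\cdot|-1)_+$ is affine between adjacent integers. Hence (5) gives

$$\mathbb E(|n_j|-1)_+=\mathbb E(|x_j|-1)_+\le\frac\gamma h\,\mathbb E|\langle a_j,e_j\rangle|\le3\sqrt\gamma\le0.03.$$

The expected length is at most $2.06$. This completes Theorem 1. □

*Proof of Corollary 2.* Let $\theta^{(i)}$ be the student after $i$ units of time. Then

$$\psi(\theta^{(\tau)})-\psi(G^\tau(\theta_0))=\sum_{i=1}^\tau\Big[(\psi\circ G^{\tau-i})(\theta^{(i)})-(\psi\circ G^{\tau-i})(G(\theta^{(i-1)}))\Big].$$

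Apply Theorem 1 with horizon one to each term, conditional on $\theta^{(i-1)}$. □

### A.5 Proof of the lower bounds

Write $S(x)=1/(1+e^{-x})$. All examples use vocabulary $\{-1,1\}$, uniform prompts, initialization zero and sampled-token directions. Direct differentiation verifies Assumption A.

**Parts 1 and 2.** Take $D=20M$ prompts. On prompt $i$, the student outputs $y$ with probability $S(y\theta_i)$ and the teacher with probability $S(yb_i)$, where $b_i\in\{-1,1\}$.

For $\theta_i\in[-1,1]$, the log ratio has magnitude at most one. By the mean value theorem, the correction in coordinate $i$ equals $\kappa(\theta_i-b_i)$, with $1/14\le S(-1)^2\le\kappa\le1$. Each dense coordinate therefore moves monotonically toward $b_i$. If a fraction $f_i$ of all sampled prompts equal $i$, then

$$b_i\vartheta_{K,i}\ge1-e^{-f_i/14}.$$

Call $i$ *trained* if $f_i\ge1/(2D)$. Since $KB\ge16D$, Chebyshev's inequality shows that this has probability at least $3/4$. A trained coordinate has $b_i\vartheta_{K,i}\ge1/(30D)$, so the dense student assigns probability at least $\frac12+\frac1{150D}$ to $b_i$.

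Call $i$ *missed* if the competing student assigns probability at most $1/2$ to $b_i$. Because $H$ dominates total variation,

$$H\ge\frac1{150D}\cdot\frac{\#\{i:\ i\text{ is trained and missed}\}}D. \tag{13}$$

In part 1, each token direction changes one coordinate. At least a fraction $19/20$ of the coordinates remain zero and are missed.

In part 2, draw $b$ uniformly. The message carries at most $M$ bits of information about $b$, even given the shared seed. Guess each $b_i$ by the student's more likely output. By the binary Fano inequality, the average error probability $p$ satisfies $D(1-h_2(p))\le M$, where $h_2$ is binary entropy. Hence $p\ge1/3$, and every wrong guess is a miss.

In both cases, the expected fraction in (13) is at least $1/3-1/4=1/12$, whatever the coupling between the two runs. This proves parts 1 and 2.

**Part 3.** Let all prompts share one student logit $\theta$. Choose a uniform hidden sign. Draw the teacher logits $b_i\in\{-1,1\}$ independently, with mean equal to that sign times $\delta=1/(4\sqrt Q)$.

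Each query reveals at most one $b_i$. The two laws of the query transcript therefore have KL divergence at most $3Q\delta^2=3/16$. By Pinsker's inequality, every method guesses the hidden sign incorrectly with probability at least $1/3$.

Let $\bar b$ be the average teacher logit. As $B\to\infty$, the dense run converges in probability to the recursion

$$\vartheta_{k+1}=\vartheta_k-K^{-1}S'(\vartheta_k)(\vartheta_k-\bar b).$$

Since $S'\ge0.19$ on $[-1,1]$, its endpoint has the sign of $\bar b$ and magnitude at least $|\bar b|/6$. With sufficiently many prompts and large $B$, the dense endpoint therefore has the hidden sign and magnitude at least $\delta/12$, with probability at least $0.9$. On the intersection with a wrong guess, the two students differ by at least $c\delta$ in total variation. This intersection has probability at least $1/3-0.1$. □

### A.6 Proof of the exact allocation theorem

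The following is a special case of the filling scheme (Rost, 1971). We include its short proof.

**Lemma 7 (Skip or repeat).** *Let $P$ be a probability measure and $Q=F_\#P$ its image under a measurable map. Let $p,q$ be their densities with respect to $P+Q$. Starting from $X\sim P$, stay with probability $\min\{1,q/p\}(X)$. Otherwise apply $F$ repeatedly, stopping on arrival at $y$ with probability $(1-p/q)_+(y)$. This procedure terminates almost surely, has final law $Q$, and applies $F$ with probability $\mathrm{TV}(P,Q)$.*

*Proof.* Let $\lambda_n$ be the subprobability law of points about to take step $n+1$. Then

$$\lambda_0=(P-Q)_+,\qquad \lambda_{n+1}=\min\{1,p/q\}\,F_\#\lambda_n.$$

Since $(P-Q)_++\min\{1,p/q\}\,Q=P$, induction on partial sums gives $\sum_n\lambda_n\le P$. In particular, the procedure terminates almost surely.

The law of the points that move and then stop satisfies

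$$(1-p/q)_+\,F_\#\sum_n\lambda_n\le(Q-P)_+.$$

Both sides have mass $\mathrm{TV}(P,Q)$, so they are equal. Adding the law $P\wedge Q$ of the points that stay gives $Q$. □

**Exactness and minimality.** Apply Lemma 7 to the state at each token step, and generate responses from the current student as usual. Induction gives the laws $P_j$ and $Q_j$. Skipping leaves the state unchanged, so any rule with these two marginals must supervise with probability at least $\mathrm{TV}(P_j,Q_j)$.

**The total budget.** Put $\alpha=\tau/N\le1/2$. Fix a step $j$ and the responses $Y$ drawn so far. Let $g$ be the gradient field of token $j$, and let $G(x)$ be the parameters before this step when the initialization is $x$. Set

$$G_s=(\mathrm{id}-s\alpha g)\circ G,\qquad 0\le s\le1.$$

This is a composition of at most $N$ diffeomorphisms whose derivatives lie within $\alpha$ of the identity. The chain rule gives

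$$\|(\mathrm DG_s)^{\pm1}\|,\ \|\mathrm D^2G_s\|\le e^{C\tau},\qquad \|\mathrm D^2G_s[u,\cdot]\|_F\le\Gamma e^{C\tau}\|u\|.$$

The same bounds hold for all earlier training maps.

Write the joint density of $(x,Y)$ as $e^{-V_Y(x)}$. It is a Gaussian density times at most $N$ next-token probabilities and a factor independent of $x$. Therefore

$$\|\nabla^2V_Y\|\le\sigma^{-2}+Ne^{C\tau}.$$

Define

$$u_s=-\alpha(\mathrm DG_s)^{-1}(g\circ G),\qquad d_s=\langle\nabla V_Y,u_s\rangle-\operatorname{div}u_s.$$

The derivative bounds give $\|u_s\|\le\alpha e^{C\tau}$ and $\|\mathrm Du_s\|_F\le\alpha\Gamma e^{C\tau}$. For $\phi\in C_c^1$, integration by parts gives

$$\frac{d}{ds}\int(\phi\circ G_s)\,e^{-V_Y}=\int\langle\nabla(\phi\circ G_s),u_s\rangle\,e^{-V_Y}=\int(\phi\circ G_s)\,d_s\,e^{-V_Y}.$$

Taking the supremum over $|\phi|\le1$ and summing over $Y$ yields

$$\mathrm{TV}(P_j,Q_j)\le\frac12\int_0^1\sum_Y\int|d_s|\,e^{-V_Y}\,dx\,ds. \tag{14}$$

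Two further integrations by parts give the standard identity

$$\int d_s^2\,e^{-V_Y}=\int\Big(u_s^\top\nabla^2V_Y\,u_s+\operatorname{tr}\big[(\mathrm Du_s)^2\big]\Big)e^{-V_Y}.$$

It holds for $C^1$ fields by mollification. Boundary terms vanish because $u_s$ and $\mathrm Du_s$ are bounded, $\nabla V_Y$ grows at most linearly, and the density has Gaussian decay.

Since $\sum_Y\int e^{-V_Y}=1$, Cauchy–Schwarz in (14) gives

$$\mathrm{TV}(P_j,Q_j)\le\alpha e^{C\tau}\sqrt{\sigma^{-2}+N+\Gamma^2}.$$

Summing over the $N$ steps proves the upper bound.

**Sharpness.** Take the first model of Appendix A.5 with all $b_i=1$ and $D=\lfloor\sqrt N/200\rfloor$ prompts. Use the full-vocabulary gradient, which equals $S'(\theta_i)(\theta_i-1)$ in coordinate $i$. The assumptions hold with $\tau=\Gamma=1$. Set $\sigma=N^{-1/2}$.

For large $N$, with probability at least $3/4$, a given coordinate starts in $[-3\sigma,3\sigma]$ and is visited at least $N/(2D)$ times. Such a coordinate never decreases, and each visit raises it by at least $0.1/N$ until it reaches $1/2$. It therefore ends above $3\sigma$.

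A coordinate starts above $3\sigma$ with probability less than $0.01$. Any rule with the same initial and final laws must consequently supervise each prompt with probability at least $1/2$. Its expected budget is at least $D/2=\Omega(\sqrt N)$. □
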